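# Sampling Complexity of Path Integral Control for Unstable Systems: The Role of Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral methods compute a control input by averaging over randomly perturbed trajectories. For unstable systems, the standard bounds on the number of trajectories grow at least exponentially with the horizon $T$. We study when this growth can be avoided.

For nonlinear systems with possibly discontinuous costs, we prove that open-loop trajectories with periodic resampling reach error $\epsilon$ with $O(\epsilon^{-2}\log(1/\epsilon))$ samples, uniformly in $T$. We assume that, under some feedback, past perturbations can be cancelled with little energy, the cost dominates the feedback effort, and the cost has an exponential moment. This feedback is never run. The constant is exponential in the cost of one settling time and has no explicit dependence on the dimension.

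We then consider a controllable linear time-invariant system with a known quadratic cost and a black-box penalty in $[0,\omega]$ per step, measured in units of the temperature. For every small fixed error, the least number of penalty evaluations over all algorithms is $\exp\big(\frac{h\omega}{h+\omega}T+O(\log T)\big)$. Here $h$ is the sum of the log-moduli of the unstable eigenvalues that the quadratic cost does not observe. The number is bounded in $T$ if and only if the system is detectable through the quadratic cost.

## I. Introduction

A planner with access to a simulator can try many random futures and favor those that turn out well. The path integral (PI) method [1] makes this idea exact by expressing an optimal control as a cost-weighted average of random inputs. It needs no derivatives, accepts collision indicators as costs, and runs in parallel. For these reasons its receding-horizon form is widely used in robotics [2].

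The method has difficulty with unstable plants, because most random trajectories diverge and receive negligible weight. Yoon, Tao, Kim, Hovakimyan and Voulgaris [3] bounded the required number of samples by an exponential of the expected cost of a whole trajectory. For an unstable linear system with quadratic and obstacle costs, their bound is doubly exponential in the horizon. They proposed inner-loop stabilization as a remedy.

That analysis leaves open whether instability makes the control itself hard to compute, or only defeats one estimator. We show that the answer depends on whether the cost observes the instability.

### A. Relevant Research and Contribution

Lei, Nešić and Pu [4] bound the PI error by a chi-square divergence between laws of whole input sequences. Pan et al. [5] show that isotropic open-loop sampling needs exponentially many samples to find a low-cost trajectory of an unstable linear system. They also show that Riccati feedback removes this growth in linear-quadratic problems. Beaudin et al. [6] obtain exponential bounds for time-factorized samplers, and reduce the exponent by splitting the horizon when an approximate value function is available. The lower bounds in [5], [6] concern particular families of samplers.

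The resampling scheme below is the bootstrap particle filter [7], [8]. Resampling has been used for planning in [9]–[11]. Time-uniform bounds for particle filters are known under strong mixing [8] and under Lyapunov-type conditions on the simulated kernel [12], [13]. Golowich et al. [14] give guarantees that assume chi-square bounds between intermediate distributions. Schweizer [15] uses hyperboundedness of kernels that preserve the intermediate targets. Our hypotheses concern a closed loop that is never simulated. They involve no minorization constant, reversibility or value-function estimate.

We prove three results.

1. Theorem 1 replaces the open-loop cost of the whole horizon in [3] by an exponential-moment bound on the closed-loop cost of one settling time. It requires a feedback satisfying Assumptions 1 and 2 to exist, but the algorithm need not know it. It covers controllable unstable time-invariant systems with the costs of [3].
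2. Theorem 2 finds the exact exponential rate, over all algorithms, for controllable linear time-invariant systems with quadratic costs and bounded black-box penalties. For small errors, detectability is necessary and sufficient for horizon-independent complexity.
3. Theorem 3 shows that the exponential dependence on the settling time cannot be removed from a dimension-free bound.

Several tools are borrowed. Lemma 1 is a form of forward and reverse hypercontractivity [16], [17]. Its proof uses the coupling method for Wang's Harnack inequality [18]. Lemma 2 uses a checkerboard estimate as in [19]. Lemma 4 is a quantitative, time-varying form of the principle that integrability and uniform positivity give a spectral gap [20]. The mesh in Lemma 6 is related to random-grid dynamic programming [21].

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^\nu$ norm under a probability measure. The conjugate exponent of $\nu$ is $\nu'=\nu/(\nu-1)$. Matrices are bold capitals, and $\mathbf e$ denotes a unit vector. A matrix is stable if its eigenvalues have modulus less than one. All functions are Borel measurable.

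### B. Path Integral Methods

We use the discretized model of [3], with the nominal control and the time step absorbed into the coefficients:
$$x_{t+1}=f_t(x_t)+\mathbf B_t(x_t)\delta_t .\tag{1}$$
The initial state $x_0\in\mathbb R^n$ is given, and the $\delta_t\in\mathbb R^m$ are independent $\mathcal N(0,\mathbf I)$ vectors. Let $c_0,\dots,c_T$ be the running and terminal costs divided by the temperature $\lambda$. They take values in $[0,\infty)$. The PI correction to the first nominal input is
$$u^*=\frac{\mathbb E[w\delta_0]}{\mathbb E[w]},\qquad w=\exp\Big(-\sum_{t=0}^Tc_t(x_t)\Big).\tag{2}$$
To avoid boundary cases, we set $f_t=0$ and $\mathbf B_t=0$ for $t\ge T$, and $c_t=0$ for $t>T$.

### C. Monte Carlo Integration with Resampling

Fix an integer $\tau\ge1$. Block $j\ge1$ consists of the times $(j-1)\tau\le t<j\tau$. Put
$$X_j=x_{j\tau},\qquad w_j=\exp\Big(-\sum_{t\in\text{block }j}c_t(x_t)\Big).$$
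The estimator starts $N$ trajectories at $x_0$ and repeats two steps for $j=1,\dots,J$.

1. Extend each trajectory through block $j$ using (1) with fresh perturbations, and record its block weight $w_j^{(l)}$.
2. If $j<J$, draw $N$ trajectories independently from the current ones, with probabilities proportional to $w_j^{(l)}$.

Each trajectory keeps the first perturbation $\delta_0^{(l)}$ of its ancestor. The output is
$$\hat u=\sum_{l=1}^Nw_J^{(l)}\delta_0^{(l)}\Big/\sum_{l=1}^Nw_J^{(l)}.\tag{3}$$
For $J=1$ and $\tau>T$, this is the estimator of [3].

### D. Two Inequalities

Let $\xi$ be a standard Gaussian vector of any dimension. Maurey's inequality [22] states that positive functions $g_1,g_2$ with $g_1(z')g_2(z)\le e^{\|z-z'\|^2/4}$ for all $z,z'$ satisfy
$$\mathbb E[g_1(\xi)]\,\mathbb E[g_2(\xi)]\le1.\tag{4}$$
For $\nu>1$ and nonzero $g\ge0$ in $L^\nu$, Hölder's inequality gives the Paley–Zygmund bound
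$$\mathbb P\{g\ge\tfrac12\|g\|_1\}\ge\big(\|g\|_1/(2\|g\|_\nu)\big)^{\nu'}.\tag{5}$$

## III. Results

### A. Sampling complexity with the cost of one settling time

An *inner loop* is a rule
$$\delta_t=\kappa_t(x_t)+\mathbf D_t(x_t)\xi_t$$
with $\mathbf D_t$ invertible, and with $\kappa_t=0$, $\mathbf D_t=\mathbf I$ for $t\ge T$. We write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the closed loop driven by independent $\xi_t\sim\mathcal N(0,\mathbf I)$. Its cost, including the likelihood-ratio correction, is
$$\tilde c_t=c_t(x_t)+\tfrac12\|\delta_t\|^2-\tfrac12\|\xi_t\|^2-\log|\det\mathbf D_t(x_t)|,\qquad S_j=\sum_{t\in\text{block }j}\tilde c_t .$$
We assume that some inner loop has both of the following properties.

**Assumption 1 (settling time).** Let $j\ge1$, and let noise histories $z,z'\in\mathbb R^{mj\tau}$ drive the closed loop from $x_0$ to $x$ and $x'$. There are causal corrections $v_i=v_i(\eta_0,\dots,\eta_{i-1})$, $0\le i<\tau$, such that for every $\eta\in\mathbb R^{m\tau}$:

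- the closed loop continued from $x$ with noise $\eta$, and from $x'$ with noise $\eta+v$, reaches the same state at time $(j+1)\tau$;
- $\sum_i\|v_i\|^2\le\|z-z'\|^2/25$.

**Assumption 2 (cost).** There are $p>1$, $\beta\ge1$ and $s\ge1$ such that

(a) $\bar{\mathbb E}[e^{-p\tilde c_t}\mid x_t=x]\le1$ for all $t$ and $x$;

(b) $\bar{\mathbb E}[e^{S_j/\beta}]\le e^{s/\beta}$ for all $j$.

When $\mathbf D_t=\mathbf I$, part (a) reads $(p-1)\|\kappa_t(x)\|^2\le2c_t(x)$. This is a detectability condition: the cost must be large wherever stabilization takes much effort. Part (b) says that one block of the closed loop costs about $s$ or less.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $p$ and $\beta$, with the following property. Let $0<\epsilon<1/2$, $0<\rho<1$, and*
$$J\ge e^{Cs}\log(1/\epsilon),\qquad N\ge e^{Cs}\,(J^2+J\epsilon^{-2})/\rho .$$
*Then the open-loop estimator (3) satisfies $\mathbb P\{|\mathbf e^\top(\hat u-u^*)|>\epsilon\}\le\rho$ for every unit vector $\mathbf e$.*

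Thus $e^{O(s)}\log(1/\epsilon)/(\rho\epsilon^2)$ trajectories suffice. Given $\tau,p,\beta,s$, neither their number nor their length depends on $T$, $n$ or $m$.

*Proof.* We use four lemmas. Throughout, $a\lesssim b$ means $a\le e^{Cs}b$ with $C$ depending only on $p$ and $\beta$. Norms and inner products refer to $\bar{\mathbb P}$, or to the law $\mu_j$ of $X_j$ under $\bar{\mathbb P}$. Define the past and future
$$\mathcal P_j=\sigma(\xi_t:t<j\tau),\qquad\mathcal F_j=\sigma(X_j,\ \xi_t:t\ge j\tau).$$

**Lemma 1.** *Let $V\ge0$ be $\mathcal F_{j+1}$-measurable, $E\in\mathcal P_j$, and $F\in\mathcal F_{j+1}$. Then*
$$\|\bar{\mathbb E}[V\mid\mathcal P_j]\|_4\le\|V\|_{4/3},\qquad\bar{\mathbb P}(E\cap F)\ge\bar{\mathbb P}(E)^2\,\bar{\mathbb P}(F)^2 .$$

*Proof.* The case $j=0$ is trivial. By the Markov property and Jensen's inequality, we may replace $V$, or $1_F$, by its conditional expectation $g(X_{j+1})$. By truncation, we may take $g$ bounded and bounded away from zero. Let $Pg(z)$ be the mean of $g(X_{j+1})$ given the history $z$.

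Fix $z,z'$, put $d=\|z-z'\|$, and take $v$ from Assumption 1. For standard Gaussian $\eta$, let
$$\mathcal R=\exp\Big(-\sum_iv_i^\top\eta_i-\tfrac12\sum_i\|v_i\|^2\Big).$$
Since $v$ is causal, $\eta+v$ is standard Gaussian under the density $\mathcal R$, and $\mathbb E[\mathcal R^k]\le e^{k(k-1)d^2/50}$ for $k\ge1$. The two trajectories meet, so $Pg(z')=\mathbb E[\mathcal R\,g(X_{j+1})]$, where $X_{j+1}$ is generated by $(z,\eta)$. Hölder's inequality with $k=4$ and $k=2$ gives
$$(Pg(z'))^4\le\big(P(g^{4/3})(z)\big)^3e^{d^2/4},\qquad(Pg(z'))^2\le P(g^2)(z)\,e^{d^2/4}.$$

Applying (4) and Jensen's inequality to the first bound gives $\bar{\mathbb E}[(Pg)^4]\le(\bar{\mathbb E}[g^{4/3}])^3$. This is the first claim. For $g\le1$, the second bound similarly gives $\bar{\mathbb E}[1/Pg]\le(\bar{\mathbb E}g)^{-2}$. The second claim then follows from $\bar{\mathbb P}(E)^2\le\bar{\mathbb E}[1_EPg]\,\bar{\mathbb E}[1/Pg]$. ∎

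Put $W_j=e^{-S_j}$. A change of variables from $\delta_t$ to $\xi_t$ shows that
$$\mathcal K_jg(x):=\mathbb E[w_jg(X_j)\mid X_{j-1}=x]=\bar{\mathbb E}[W_jg(X_j)\mid X_{j-1}=x].$$
This identity lets us analyze the open-loop algorithm through the closed loop. The adjoint operator is $\mathcal K_j^*g(x)=\bar{\mathbb E}[W_jg(X_{j-1})\mid X_j=x]$. Set $r=2p'$ and $M=1+4\beta$.

**Lemma 2.** *For $\nu\ge r$, every event $E$, and all sets of states $H,H'$,*
$$\|\mathcal K_jg\|_{2\nu}\le\|g\|_\nu,\qquad\|\mathcal K_j^*g\|_{r'}\le\|g\|_{(2r)'}\le(\|g\|_1\|g\|_{r'})^{1/2},\tag{6}$$
$$\bar{\mathbb E}[1_EW_{i+1}\cdots W_{i+k}]\ge e^{-ks}\,\bar{\mathbb P}(E)^M,\tag{7}$$
$$\langle\mathcal K_{j+1}^*1_H,1_{H'}\rangle\ge e^{-s}\big(\mu_j(H)\mu_{j+1}(H')\big)^{2M}.\tag{8}$$

*Proof.* Assumption 2(a) gives $\bar{\mathbb E}[W_j^p\mid X_{j-1}]\le1$. Since $3\nu/4\ge p'$, Hölder's inequality yields
$$|\mathcal K_jg|^{3\nu/4}\le\bar{\mathbb E}[|g(X_j)|^{3\nu/4}\mid X_{j-1}].$$
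Lemma 1 now gives $\|\mathcal K_jg\|_{3\nu}\le\|g\|_\nu$. The rest of (6) follows by duality and interpolation.

For (7), let $U_l=W_l^{-1/(2\beta)}$, so that $\|U_l\|_2\le e^{s/(2\beta)}$. Consider the indices of one parity in $\{i+1,\dots,i+k\}$. Define $Y_l=U_l\,\bar{\mathbb E}[Y_{l+2}\mid\mathcal P_l]$ backwards, starting from $Y=1$ after the last index. Each $Y_{l+2}$ is $\mathcal F_{l+1}$-measurable. Hölder's inequality and Lemma 1 therefore give $\|Y_l\|_{4/3}\le\|U_l\|_2\|Y_{l+2}\|_{4/3}$. Hence $\bar{\mathbb E}\prod U_l\le\prod\|U_l\|_2$ for each parity.

By Cauchy–Schwarz, $W=W_{i+1}\cdots W_{i+k}$ satisfies $\bar{\mathbb E}[W^{-1/(4\beta)}]\le e^{ks/(4\beta)}$. Now (7) follows from Hölder's inequality in the form
$$\bar{\mathbb P}(E)^M\le\bar{\mathbb E}[1_EW]\,\big(\bar{\mathbb E}[W^{-1/(M-1)}]\big)^{M-1}.$$
Finally, (8) is (7) with $k=1$, combined with the second part of Lemma 1. ∎

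Define
$$a_i=\mathcal K_i^*\cdots\mathcal K_1^*1,\qquad b_{i,j}=\mathcal K_{i+1}\cdots\mathcal K_j1,\qquad Z_j=\mathbb E[w_1\cdots w_j],$$
with $a_0=b_{j,j}=Z_0=1$. Then $\|a_i\|_1=Z_i$ and $\langle a_i,b_{i,j}\rangle=Z_j$. The next lemma shows that these functions never concentrate on sets that the closed loop rarely visits.

**Lemma 3.** *For all $0\le i\le j$,*
$$\|a_i\|_{r'}\lesssim Z_i,\qquad Z_{i+1}\le Z_i\lesssim Z_{i+1},\qquad\|b_{i,j}\|_{4r}\lesssim Z_j/Z_i\lesssim\|b_{i,j}\|_1 .$$

*Proof.* We treat two sequences together. The first is $g_i=a_i$, with $(\nu,\theta)=(r',1/2)$. The second is $g_i=b_{j-i,j}$, with $(\nu,\theta)=(4r,1/(4r-1))$. In both cases $g_0=1$, and (6) with interpolation gives
$$\|g_{i+1}\|_\nu\le\|g_i\|_1^\theta\|g_i\|_\nu^{1-\theta}.$$
Put $z_i=\log\|g_i\|_1$ and $R_i=\log(\|g_i\|_\nu/\|g_i\|_1)\ge0$. Then
$$R_{i+1}\le(1-\theta)R_i+z_i-z_{i+1}.\tag{9}$$

The norm $\|g_{i+k}\|_1$ is the expectation of $g_i$ times $k$ consecutive weights $W_l$. Restrict this expectation to $\{g_i\ge\|g_i\|_1/2\}$ and use (5) and (7). This gives
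$$z_i-z_{i+k}\le\log2+M\nu'(\log2+R_i)+ks.\tag{10}$$
Summing (9) and inserting (10), we obtain
$$\theta\sum_{l=1}^kR_{i+l}\le C(1+R_i)+ks .$$
Write any positive index as $i+k$, where $i$ is the last earlier index with $R_i\le s/\theta$. Such an index exists because $R_0=0$. The $k-1$ intermediate terms each exceed $s/\theta$, so $\theta R_{i+k}\le C(1+s/\theta)+s$.

We have shown that $\|a_i\|_{r'}\lesssim Z_i$ and $\|b_{i,j}\|_{4r}\lesssim\|b_{i,j}\|_1$. Inequality (10) with $k=1$ gives $Z_i\lesssim Z_{i+1}$, and $w_{i+1}\le1$ gives $Z_{i+1}\le Z_i$. Hölder's inequality gives $Z_j\lesssim Z_i\|b_{i,j}\|_1$.

The remaining bound is trivial for $i=j$. For $i<j$, apply (5) to $a_i$ and $b_{i+1,j}$, and then use (8) and (6):
$$Z_j=\langle\mathcal K_{i+1}^*a_i,b_{i+1,j}\rangle\gtrsim Z_i\|b_{i+1,j}\|_1\gtrsim Z_i\|b_{i+1,j}\|_{4r}\ge Z_i\|b_{i,j}\|_{4r}.\qquad∎$$

Fix $\mathbf e$ and let $\varphi=\mathbf e^\top(\delta_0-u^*)$.

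**Lemma 4.** *There is $\chi_0\in(0,1/4]$ with $\chi_0\gtrsim1$ such that, for all $j\ge1$,*
$$\mathbb E[\varphi^4w_1\cdots w_j]\lesssim Z_j,\qquad|\mathbb E[\varphi\,w_1\cdots w_j]|\lesssim(1-\chi_0)^jZ_j .$$

*Proof.* For a function $\psi$ of $\delta_0$, let $a^\psi=\bar{\mathbb E}[\psi W_1\mid X_1]$. Since $1<r'<p$, we can write $r'=\theta+(1-\theta)p$ with $0<\theta<1$. Put $q=r'/\theta$. Then
$$\|a^\psi\|_{r'}^{r'}\le(\bar{\mathbb E}[|\psi|^qW_1])^\theta(\bar{\mathbb E}[W_1^p])^{1-\theta}\le(\mathbb E|\psi|^q)^\theta .$$
By Lemma 3,
$$|\mathbb E[\psi w_1\cdots w_j]|=|\langle a^\psi,b_{1,j}\rangle|\lesssim(\mathbb E|\psi|^q)^{1/q}Z_j .$$
Taking $\psi=\mathbf e^\top\delta_0$ and $j\tau>T$ gives $|\mathbf e^\top u^*|\lesssim1$. Taking $\psi=\varphi^4$ then proves the first claim.

For the second claim, let $\sigma_1=a^\varphi$ and $\sigma_{j+1}=\mathcal K_{j+1}^*\sigma_j$. Put $Z=\mathbb E[w]$, and let $b_j$ be the common value of $b_{j,k}$ for all large $k$. By (2), $\langle\sigma_j,b_j\rangle=0$. Define
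$$\Theta_j=\|\sigma_j\|_{r'}/Z_j,\qquad V_j=\langle|\sigma_j|,b_j\rangle/Z .$$
Then $\Theta_1\lesssim1$ and $V_{j+1}\le V_j$. Lemma 3 and (6) provide $\Lambda$ with $1\le\Lambda\lesssim1$ such that
$$V_j\le\Lambda\Theta_j,\qquad\Theta_{j+1}\le\Lambda\big(\Theta_j\|\sigma_j\|_1/Z_j\big)^{1/2}\le\Lambda\Theta_j .$$

*Case 1: $\|\sigma_j\|_1\le\|\sigma_j\|_{r'}/(4\Lambda^2)$.* Then $\Theta_{j+1}\le\Theta_j/2$.

*Case 2: $\|\sigma_j\|_1>\|\sigma_j\|_{r'}/(4\Lambda^2)$.* We show that the positive and negative parts $\sigma_j^\pm$ partly cancel in the next block. By (5), $|\sigma_j|\gtrsim\|\sigma_j\|_{r'}$ on a set of measure $\gtrsim1$. Likewise, $b_{j+1}\gtrsim Z/Z_j$ on a set $H$ of measure $\gtrsim1$. Hence (8) gives $V_j\gtrsim\Theta_j$.

Each of $\langle\sigma_j^\pm,b_j\rangle$ equals $ZV_j/2$. Therefore
$$\frac Z{Z_j}\|\sigma_j\|_{r'}\lesssim\langle\sigma_j^\pm,b_j\rangle\le\|\sigma_j^\pm\|_{(2r)'}\|b_j\|_{2r}\lesssim\frac Z{Z_j}\big(\|\sigma_j^\pm\|_1\|\sigma_j\|_{r'}\big)^{1/2}.$$
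Thus $\|\sigma_j^\pm\|_1\gtrsim\|\sigma_j\|_{r'}$. By (5), $\sigma_j^\pm\gtrsim\|\sigma_j\|_{r'}$ on sets $H^\pm$ of measure $\gtrsim1$. Let
$$\eta=e^{-s}\big(\tfrac14\mu_{j+1}(H)\min\nolimits_\pm\mu_j(H^\pm)\big)^{2M}\gtrsim1 .$$
By (8), each of the sets $\{\mathcal K_{j+1}^*1_{H^\pm}<\eta\}$ has measure at most $\mu_{j+1}(H)/4$. Both functions $\mathcal K_{j+1}^*\sigma_j^\pm$ are therefore $\gtrsim\|\sigma_j\|_{r'}$ on a common subset of $H$ with at least half its measure. Since
$$|\sigma_{j+1}|=\mathcal K_{j+1}^*|\sigma_j|-2\min(\mathcal K_{j+1}^*\sigma_j^+,\mathcal K_{j+1}^*\sigma_j^-),$$
we get $V_{j+1}\le V_j-\chi\Theta_j$. Here $\chi\gtrsim1$ does not depend on $j$, and we may take $\chi\le1$.

Now set $\Phi_j=V_j+\chi\Theta_j/\Lambda\le2\Lambda\Theta_j$. In both cases,
$$\Phi_{j+1}\le\Phi_j-\frac{\chi}{2\Lambda}\Theta_j\le\Big(1-\frac{\chi}{4\Lambda^2}\Big)\Phi_j .$$
The claim follows because $|\mathbb E[\varphi w_1\cdots w_j]|=|\langle\sigma_j,1\rangle|\le Z_j\Theta_j\lesssim Z_j\Phi_j$. ∎

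To finish the proof of Theorem 1, we localize the standard martingale decomposition of a particle filter [8]. Set $\hat Z_0=1$ and
$$\hat\Gamma_i(g)=\frac{\hat Z_{i-1}}N\sum_lw_i^{(l)}g(\delta_0^{(l)},X_i^{(l)}),\qquad\hat Z_i=\hat\Gamma_i(1).$$
Let $\mathcal G_i$ be the history through step 1 of block $i$, with $\mathcal G_0$ trivial. Given $\mathcal G_{i-1}$, the summands are independent and identically distributed. For $i\ge2$, the conditional mean of $\hat\Gamma_i(g)$ is $\hat\Gamma_{i-1}(\mathcal K_ig)$, where $\mathcal K_i$ acts on the state argument. Hence
$$\mathbb E[\hat\Gamma_i(g)]=\Gamma_i(g):=\mathbb E[w_1\cdots w_i\,g(\delta_0,X_i)].$$

For $\psi\in\{1,\varphi\}$ and $j\le J$, the sequence $\hat\Gamma_i(\psi b_{i,j})$, $1\le i\le j$, is a martingale started from $\Gamma_j(\psi)$. Since $w_i\le1$, its $i$th increment has conditional variance at most
$$N^{-1}\hat Z_{i-1}\,\mathbb E[\hat\Gamma_i(\psi^2b_{i,j}^2)\mid\mathcal G_{i-1}].$$
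Lemmas 3 and 4 give
$$\Gamma_i(\psi^2b_{i,j}^2)\le\Gamma_i(\psi^4)^{1/2}\big(\|a_i\|_{r'}\|b_{i,j}\|_{4r}^4\big)^{1/2}\lesssim Z_j^2/Z_i .$$
Let $Y_j^\psi$ be the sum of the increments, with the $i$th multiplied by $1\{\hat Z_{i-1}\le2Z_{i-1}\}$. By orthogonality, $\mathbb E[(Y_j^\psi)^2]\lesssim jZ_j^2/N$.

By Chebyshev's inequality, outside an event of probability $\lesssim(J^2+J\epsilon^{-2})/N$ we have
$$|Y_j^1|\le Z_j/2\ \text{ for all }j\le J,\qquad|Y_J^\varphi|\le\epsilon Z_J/4 .$$
When these bounds hold, induction on $j$ shows that all the indicators equal one and that $\hat Z_j=Z_j+Y_j^1$. For the stated $J$, Lemma 4 gives $|\Gamma_J(\varphi)|\le\epsilon Z_J/4$. Therefore
$$|\mathbf e^\top(\hat u-u^*)|=|\Gamma_J(\varphi)+Y_J^\varphi|/\hat Z_J\le\epsilon.\qquad∎$$

The assumptions follow from incremental stability and controllability conditions.

**Corollary 1.** *Suppose an inner loop with $\mathbf D_t=\mathbf I$ satisfies the following, for some $0<\alpha<1$, $L\ge1$ and integer $n_c\ge1$.*

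1. *Closed-loop trajectories from $x_0$ obey $\|x_t-x_t'\|\le L\sum_{i<t}\alpha^{t-1-i}\|\xi_i-\xi_i'\|$.*
2. *At every time, any two states $x,x'$ can be made to meet in $n_c$ steps by causal corrections, measurable in $(x,x')$, with $\sum\|v_i\|^2\le L\|x-x'\|^2$.*
3. *$\|\kappa_t(x)\|^2\le L(1+c_t(x))$ and $c_t(x)\le L(1+\|x-\bar x_t\|^2)$, where $\bar x_t$ is the noise-free closed-loop trajectory.*

*Then the conclusion of Theorem 1 holds with $\tau,p,\beta,s$ depending only on $\alpha,L,n_c,m$.*

*Proof.* Apply no correction for $\tau-n_c$ steps and then use condition 2. The energy is at most $L^3\alpha^{2(\tau-n_c)}\|z-z'\|^2/(1-\alpha^2)$. So Assumption 1 holds for large $\tau$.

Adding one to $c_0,\dots,c_T$ changes neither (2) nor (3), and gives Assumption 2(a) with $p=1+2/L$. For part (b), we have $\tilde c_t\le c_t+\|\kappa_t\|^2+\|\xi_t\|^2/2$ and
$$\|x_t-\bar x_t\|^2\le\frac{L^2}{1-\alpha}\sum_{i<t}\alpha^{t-1-i}\|\xi_i\|^2 .$$
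Hence $S_j\le C+\sum_i\gamma_i\|\xi_i\|^2$, with $\gamma_i\ge0$, $\sum_i\gamma_i\le C$ and $C=C(\alpha,L,n_c)\ge1$. For $\beta=4C$,
$$\bar{\mathbb E}[e^{S_j/\beta}]\le e^{C/\beta}\prod_i(1-2\gamma_i/\beta)^{-m/2}\le e^{C(1+2m)/\beta}.\qquad∎$$

**Remark 1.** Consider $x_{t+1}=\mathbf Ax_t+\mathbf B(g_t(x_t)+\delta_t)$, where $(\mathbf A,\mathbf B)$ is controllable and $g_t$ has at most linear growth, uniformly in $t$. Let the cost be a positive definite quadratic plus a bounded penalty, as in [3]. Corollary 1 applies with $\kappa_t(x)=\mathbf Kx-g_t(x)$, for any $\mathbf K$ that makes $\mathbf A+\mathbf B\mathbf K$ stable. Resampling alone thus replaces the doubly exponential bound of [3] by one that is independent of the horizon.

### B. Exact complexity for linear systems with quadratic and penalty costs

**Assumption 3.** The system is $x_{t+1}=\mathbf Ax_t+\mathbf B\delta_t$ with $(\mathbf A,\mathbf B)$ controllable. For $1\le t\le T$,
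$$c_t(x)=\tfrac12(x-x_{\rm tgt})^\top\mathbf Q(x-x_{\rm tgt})+o_t(x),$$
where $\mathbf Q\ge0$, $\omega>0$, and $o_t:\mathbb R^n\to[0,\omega]$ is arbitrary.

An algorithm knows everything except the penalty $o$. It may randomize, and it may query $o_t(x)$ adaptively at any times and states. Let $\mathcal C(T,\epsilon)$ be the least query budget with which some algorithm achieves $\|\hat u-u^*\|\le\epsilon$ with probability at least $3/4$ for every $o$. One trajectory costs $T$ queries, so this model includes feedback sampling, iteration and resampling.

Let $\mathcal O=\bigcap_{i\ge0}\ker(\mathbf Q\mathbf A^i)$ be the unobservable subspace, and put
$$h=\sum_i\log\max\big(1,|\lambda_i(\mathbf A|_{\mathcal O})|\big).$$
This is the entropy in the data-rate theorem [23], restricted to $\mathcal O$. The pair $(\mathbf A,\mathbf Q)$ is *detectable* if $\mathbf A|_{\mathcal O}$ is stable.

**Theorem 2.** *Under Assumption 3, there is $\epsilon_0>0$ such that for every fixed $0<\epsilon\le\epsilon_0$,*
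$$\log\big(1+\mathcal C(T,\epsilon)\big)=\frac{h\omega}{h+\omega}\,T+O(\log T)\qquad(T\to\infty).$$
*If $(\mathbf A,\mathbf Q)$ is detectable, then $\sup_T\mathcal C(T,\epsilon)=O(\epsilon^{-2}\log^2(1/\epsilon))$. Otherwise $\mathcal C(T,\epsilon)\to\infty$. The lower bounds hold even for indicator penalties with values in $\{0,\omega\}$.*

*Proof.* Constants may now depend on $\mathbf A,\mathbf B,\mathbf Q,\omega$, but not on $T$ or $o$. Let $\mathbb G$ be the Gaussian law obtained by weighting the perturbations with the quadratic cost alone, and let $\Omega=\sum_to_t(x_t)$. Then $u^*$ is the mean of $\delta_0$ under the law $\mathbb T\propto e^{-\Omega}\mathbb G$.

The vectors $x_0$ and $x_{\rm tgt}$ only shift $\mathbb G$ by a known amount, and the class of penalties is invariant under translations. We therefore set both to zero. The next lemma collects standard Riccati facts, proved in the Appendix.

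**Lemma 5.** *Under $\mathbb G$, $\delta_t=\mathbf K_tx_t+\mathbf D_t\xi_t$ with independent standard Gaussian $\xi_t$ and $0<\mathbf D_t\le\mathbf I$. The matrices depend only on $T-t$ and converge to $\mathbf K$ and $\mathbf D>0$ as $T-t\to\infty$. Each $\mathbf K_t$ vanishes on $\mathcal O$. The transition matrix $\mathbf F(t,i)$ of $\mathbf A+\mathbf B\mathbf K_t$ induces on $\mathbb R^n/\mathcal O$ a map of norm at most $C\alpha^{t-i}$, with $\alpha<1$.*

**The detectable case.** The matrix $\mathbf F(t,i)$ is block triangular, and both diagonal blocks decay exponentially. Since the one-step matrices are bounded, $\mathbf F(t,i)$ decays exponentially too. Apply Corollary 1 to the plant
$$x_{t+1}=(\mathbf A+\mathbf B\mathbf K_t)x_t+\mathbf B\mathbf D_t\xi_t$$
with costs $o_t$ and $\kappa_t=0$. Condition 2 follows from controllability and the boundedness of $\mathbf K_t$ and $\mathbf D_t^{-1}$. Since $\delta_0=\mathbf D_0\xi_0$, a union bound over the $m$ coordinates shows that $NJ\tau=O(\epsilon^{-2}\log^2(1/\epsilon))$ queries suffice.

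**Coordinates for the other cases.** Let $\mathcal U\subseteq\mathcal O$ be the invariant subspace for the eigenvalues of modulus greater than one. Put $\mathbf A_u=\mathbf A|_{\mathcal U}$, so that $|\det\mathbf A_u|=e^h$. Write $x=(z,y)\in\mathcal U\oplus\mathcal U^\perp$.

By Lemma 5, the evolution of $y_t$ under $\mathbb G$ does not involve $z_t$, and its transition matrices are bounded by $C(1+t-i)^n$. Moreover,
$$z_{t+1}=\mathbf A_uz_t+d_t,\qquad\mathbf A_u^{-t}z_t=\sum_{i<t}\mathbf A_u^{-i-1}d_i,\tag{11}$$
where $d_t$ is a linear function of $(y_t,\xi_t)$ with bounded coefficients. Define
$$t_*=\lfloor\omega T/(h+\omega)\rfloor,\qquad\mathcal E_t=\{\|\xi_i\|\le T\text{ for all }i<t\}.$$
For large $T$, we have $\mathbb G(\mathcal E_T^c)\le e^{-T^2/4}$. Since $\sum_i\|\mathbf A_u^{-i}\|<\infty$, (11) gives two further facts.

**(F1)** On $\mathcal E_t$, the state $x_t$ lies in a fixed set covered by $T^Ce^{ht}$ unit balls. Indeed, $\|y_t\|\le T^C$, and $z_t$ lies in an ellipsoid of volume at most $T^Ce^{ht}$ whose semi-axes are bounded below.

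**(F2)** On $\mathcal E_T$, we have $\|\mathbf A_u^{t_*-t}z_t-z_{t_*}\|\le R:=T^C$ for $t_*\le t\le T$.

**Lemma 6.** *For fixed $\epsilon$ and large $T$, $\mathcal C(T,\epsilon)\le T^C(e^{ht_*}+e^{\omega(T-t_*)})$.*

*Proof.* We use a random mesh up to time $t_*$ and independent sampling afterwards.

Choose $\mathbf K^0$ with $(\mathbf A+\mathbf B\mathbf K^0)^n=0$, and use the coordinates $\zeta_t=\delta_t-\mathbf K^0x_t$. Then $x_t$ is a fixed linear function of $\zeta_{t-n},\dots,\zeta_{t-1}$, with $\zeta_i=0$ for $i<0$. Under $\mathbb T$, the density of $\zeta$ is proportional to $\exp(-\zeta^\top\mathbf H\zeta/2-\Omega)$, where $0<\mathbf H\le C\mathbf I$.

For a set of times $I$, at most $n|I|$ penalties depend on $\zeta_I$. The conditional density of $\zeta_I$ given the other coordinates is therefore at most $e^{n\omega|I|}(C/2\pi)^{m|I|/2}$. So its marginal density satisfies
$$\pi_I\le C_1^{|I|}.\tag{12}$$

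Let $\pi$ be the marginal density of $(\zeta_0,\dots,\zeta_{t_*-1})$. Take independent Poisson processes $\Pi_0,\dots,\Pi_{t_*-1}$ on $\mathbb R^m$, each of intensity $T^4$. Let $\mathcal S$ be the finite set of paths in $\prod_t\Pi_t$ that satisfy $\mathcal E_{t_*}$, and define
$$\Sigma(\psi)=T^{-4t_*}\sum_{\zeta\in\mathcal S}\psi(\zeta)\pi(\zeta).$$
Take $\psi$ to be $1$ or a coordinate of $\delta_0-u^*$. Since $d\mathbb T/d\mathbb G\le e^{\omega T}$, we have $\|u^*\|\le2T$ for large $T$, so $|\psi|\le3T$ on $\mathcal E_{t_*}$. For the same reason, the mean of $\Sigma(\psi)$ is $\mathbb E_{\mathbb T}[\psi1_{\mathcal E_{t_*}}]=\mathbb E_{\mathbb T}[\psi]+o(1)$.

In the second moment, group pairs of paths by the set $I$ of times at which they share a point. The Poisson second-moment formula and (12) give
$$\operatorname{Var}\Sigma(\psi)=\sum_{I\ne\emptyset}T^{-4|I|}\int\Big(\int\psi\pi1_{\mathcal E_{t_*}}d\zeta_{I^c}\Big)^2d\zeta_I\le9T^2\big((1+C_1T^{-4})^T-1\big)\to0 .$$
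Hence $\bar u=\Sigma(\delta_0)/\Sigma(1)$ satisfies $\bar u-u^*\to0$ in probability, uniformly in $o$.

The algorithm queries $o_t$ at every state visited by $\mathcal S$ at a time $t\le t_*$. Such a state is determined by $(\zeta_{t'},\dots,\zeta_{t-1})$, where $t'=\max(t-n,0)$. This tuple is a linear image of $(x_{t'},\xi_{t'},\dots,\xi_{t-1})$ under a map of bounded norm. By (F1), it lies in a fixed set of volume at most $T^Ce^{ht_*}$. The expected number of distinct queries is thus at most $T^{4n+1+C}e^{ht_*}$. The algorithm aborts if $\mathcal S$ is empty or the number exceeds $T$ times this bound. The probability of aborting tends to zero.

The algorithm now knows on $\mathcal S$ the product $g$ of the $\mathbb G$-density and $\exp(-\sum_{t\le t_*}o_t)$. It draws $N=\lceil T^3e^{\omega(T-t_*)}\rceil$ paths from $\mathcal S$, with probabilities proportional to $g$, and continues each under $\mathbb G$. It returns the average of $\delta_0$ weighted by $w'=\exp(-\sum_{t>t_*}o_t)$.

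Conditionally on $\mathcal S$, we have $\mathbb E[w'(\delta_0-\bar u)]=0$ and $\|\delta_0-\bar u\|\le2T$. Also $\mathbb E[w'^2]\le e^{\omega(T-t_*)}(\mathbb Ew')^2$. By Chebyshev's inequality, the output differs from $\bar u$ by $o(1)$ in probability. ∎

Lemma 6 gives the upper bound on the rate. For the lower bounds, we use the following observation.

**(F3)** Suppose $2k$ penalties differ from a common penalty $o^0$ on pairwise disjoint sets of pairs $(t,x)$. Suppose $\mathbf e^\top u^*>\epsilon$ for $k$ of them and $\mathbf e^\top u^*<-\epsilon$ for the others. Then $\mathcal C(T,\epsilon)\ge k/2$.

To see this, fix the random seed and run a $q$-query algorithm on $o^0$. All but $q$ of the penalties produce the same output, and that output is correct for at most $k$ of them. Averaging gives $(k+q)/(2k)\ge3/4$.

**Lemma 7.** *If $h>0$ and $\epsilon<1$, then $\mathcal C(T,\epsilon)\ge T^{-C}e^{ht_*}$ for large $T$.*

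*Proof.* We first show that $V=\mathbf A_u^{-t_*}z_{t_*}$ remembers $\delta_0$. Let $\boldsymbol\Psi x$ be the limit of $\mathbf A_u^{-k}$ times the $z$-component of $(\mathbf A+\mathbf B\mathbf K)^kx$. The limit exists because the $y$-component grows at most polynomially. The map $\boldsymbol\Psi$ is the identity on $\mathcal U$, and $\boldsymbol\Psi(\mathbf A+\mathbf B\mathbf K)=\mathbf A_u\boldsymbol\Psi$. Hence $(\mathbf A_u,\boldsymbol\Psi\mathbf B)$ is controllable.

Lemma 5 and dominated convergence in (11) give, as $T\to\infty$,
$$V\to\sum_{i\ge0}\mathbf A_u^{-i-1}\boldsymbol\Psi\mathbf B\mathbf D\,\xi_i\quad\text{in }L^2 .$$
By controllability, the limit has positive definite covariance and is correlated with $\xi_0$. Thus $\mathbb E_{\mathbb G}[\delta_0\mid V]=\mathbf M_TV$, where $\mathbf M_T$ has a nonzero limit. Choose a fixed ball $\mathcal B\subset\mathcal U$ and a unit vector $\mathbf e$ such that $\mathbf e^\top\mathbf M_Tv\ge2$ for $v\in\mathcal B$ and large $T$. On $\pm\mathbf A_u^{t_*}\mathcal B$, the density of $z_{t_*}$ lies between two constant multiples of $e^{-ht_*}$.

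Let $\mathcal B'$ be the concentric ball of half the radius. A maximal $3TR$-separated subset of $\mathbf A_u^{t_*}\mathcal B'$ has $k\ge T^{-C}e^{ht_*}$ points. For large $T$, the balls of radius $2TR$ around them lie in $\mathbf A_u^{t_*}\mathcal B$. For each of these points $\bar z$, and for its negative, define
$$o_t(x)=\omega\,1\{t\ge t_*,\ \|\mathbf A_u^{t_*-t}z-\bar z\|>TR\}.$$
These $2k$ penalties differ from $o_t^0=\omega1\{t\ge t_*\}$ on disjoint sets.

Let $H=\{\|z_{t_*}-\bar z\|\le TR\}$. Let $H'$ be the event that $\|z_{t_*}-\bar z\|$ is within $R$ of $TR$. The density bounds give $e^{-ht_*}=o(\mathbb G(H))$ and $\mathbb G(H')=O(\mathbb G(H)/T)$. By (F2) and $\omega(T-t_*)\ge ht_*$,
$$|e^{-\Omega}-1_H|\le1_{H'}+1_{\mathcal E_T^c}+e^{-ht_*}.$$
The conditional mean of $\|\delta_0\|$ given $V$ is bounded on $\pm\mathcal B$. Therefore
$$\mathbb E_{\mathbb G}\big[(1+\|\delta_0\|)\,|e^{-\Omega}-1_H|\big]=o(\mathbb G(H)).$$
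It follows that $u^*=\mathbb E_{\mathbb G}[\delta_0\mid H]+o(1)$, uniformly in $\bar z$. So $\mathbf e^\top u^*>1$ for one family and $\mathbf e^\top u^*<-1$ for the other, and (F3) applies. ∎

The rate is now established. It remains to treat undetectable systems with $h=0$. We use the following lemma, proved in the Appendix.

**Lemma 8.** *Fix $\omega>0$ and $0<\gamma\le1$, and put $v_0=(\gamma^5\omega/162)^{1/2}$. For $t\le2L$, let $V_t=\sum_{i<t}g_i^\top\xi_i$ and $\sigma_t=\sum_{i<t}\|g_i\|^2$. Here the $\xi_i$ are independent standard Gaussian vectors, and the $g_i$ are deterministic with $\|g_i\|^2\le1/\gamma$ and $\sigma_L\ge\gamma L$. Let $E_L,\dots,E_{2L}$ be a family of events independent of $(V_t)$, whose intersection has probability at least $1/2$. For $v\in[v_0/2,v_0]$, set*
$$\Omega=\omega\sum_{t=L}^{2L}1\{|V_t-v\sigma_t|>L^{2/3}\text{ or }E_t\text{ fails}\}.$$
*If $L\ge L_0(\gamma,\omega)$, then $\mathbb E[V_1e^{-\Omega}]/\mathbb E[e^{-\Omega}]\ge v\|g_0\|^2/4$.*

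Suppose $\mathbf A|_{\mathcal O}$ has an eigenvalue $\lambda_1$ of modulus one. It is also an eigenvalue of $\mathbf A+\mathbf B\mathbf K$. Let $\ell$ be a corresponding left eigenvector. Controllability gives $\ell\mathbf B\ne0$, so we can scale $\ell$ to make $\operatorname{Re}(\lambda_1^{-1}\ell\mathbf B\mathbf D)\ne0$. For fixed $L$ and $t\le2L\le T$, put
$$V_t=\operatorname{Re}\big(\lambda_1^{-2L}\ell\,\mathbf F(2L,t)x_t\big)=\sum_{i<t}g_i^\top\xi_i .$$
As $T\to\infty$, we have $g_i^\top\to\operatorname{Re}(\lambda_1^{-i-1}\ell\mathbf B\mathbf D)$. The squared norms of these limits are bounded and have a positive Cesàro mean. So Lemma 8 applies, with $E_t$ the sure event, for all large $L$ and $T\ge T_0(L)$. We can choose $\gamma$ independent of $L$, with $\|g_0\|^2\ge\gamma$.

Slopes $v\in[v_0/2,v_0]$ spaced $3L^{-1/3}/\gamma$ apart give disjoint tubes, and so do their negatives. By Lemma 8 and symmetry, $g_0^\top\mathbf D_0^{-1}u^*$ has the sign of the slope and modulus at least $\gamma v_0/8$. Apply (F3) with $o^0_t=\omega1\{L\le t\le2L\}$. For $\epsilon_0$ small and independent of $L$, it gives $\mathcal C(T,\epsilon)\ge cL^{1/3}$ for all $T\ge T_0(L)$. Hence $\mathcal C(T,\epsilon)\to\infty$, which completes the proof of Theorem 2. ∎

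**Remark 2.** Assumption 2(a) cannot be dropped from Theorem 1. If $\mathbf Q=0$ and $\mathbf A$ has an eigenvalue outside the unit circle, a deadbeat loop satisfies Assumptions 1 and 2(b) uniformly in $T$. Yet every algorithm needs exponentially many queries.

### C. Growth of the complexity with the settling time

**Theorem 3.** *Fix $\omega>0$.*

*(a) Let $x_{t+1}=f_t(x_t)+\delta_t$, where each $f_t$ is $\alpha$-Lipschitz with $\alpha<1$, and let $0\le c_t\le\omega$. In every dimension, Theorem 1 applies with $\tau=\lceil5/(1-\alpha^2)\rceil$, $p=2$, $\beta=1$ and $s=\max(1,\omega\tau)$.*

*(b) There are $c,\epsilon_1>0$, depending only on $\omega$, such that the following holds for all large integers $L$. If $n=m=L$, $\mathbf A=(1-1/L)\mathbf I$, $\mathbf B=\mathbf I$, $\mathbf Q=0$ and $T\ge2L$, then $\mathcal C(T,\epsilon_1)\ge e^{cL}$.*

*Proof.* (a) Take $\kappa_t=0$ and $\mathbf D_t=\mathbf I$. Assumption 2 is immediate. At step $i$ of the block, with current states $x$ and $x'$, use the correction $v_i=(f_t(x)-f_t(x'))/(\tau-i)$. The initial gap $d$ is at most $\|z-z'\|/\sqrt{1-\alpha^2}$. After $i$ steps the gap is at most $\alpha^i(1-i/\tau)d$, so $\|v_i\|\le\alpha^{i+1}d/\tau$. The trajectories meet, and the total energy is at most $\|z-z'\|^2/(\tau(1-\alpha^2))^2$. This gives Assumption 1.

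(b) Put $\alpha=1-1/L$ and $x_0=0$. For a unit vector $\theta$, apply Lemma 8 with $\gamma=1/256$, $v=v_0$, and
$$V_t=\alpha^{1-t}\theta^\top x_t,\qquad g_i=\alpha^{-i}\theta,\qquad E_t=\{\|x_t-\theta\theta^\top x_t\|\le2L\}.$$
The events $E_t$ are independent of $(V_t)$. Each coordinate of $x_t$ has variance at most $L$, so their intersection has probability $1-o(1)$. Thus $\theta^\top u^*\ge v_0/4$. By rotational symmetry, $u^*$ is a multiple of $\theta$.

Now draw $\theta$ uniformly from the sphere. Every unpenalized state at a time in $[L,2L]$ is nonzero and satisfies $\theta^\top x\ge c_1\|x\|$, with $c_1=c_1(\omega)>0$. For a fixed $x\ne0$, this has probability at most $e^{-c_1^2L/2}$, by the usual spherical cap bound. Hence, except with probability $qe^{-c_1^2L/2}$, a $q$-query algorithm behaves as it does on $o^0_t=\omega1\{L\le t\le2L\}$.

Its output on $o^0$ is independent of $\theta$. That output is within $\epsilon_1=v_0/8$ of $u^*$ only if its angle with $\theta$ is at most $\pi/6$, which has probability $o(1)$. Therefore $q\ge\frac12e^{c_1^2L/2}$ for large $L$. ∎

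For the systems in (b), part (a) and a union bound over the coordinates give $\mathcal C(T,\epsilon_1)\le e^{O(L)}$. The logarithm of the complexity thus has exactly the order of the settling time, uniformly in $T\ge2L$.

## IV. Example

The aerial vehicle in [3] consists of two copies of the controllable system
$$\mathbf A=\begin{bmatrix}1&0.1\\0&1+a\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad|a|\le0.5,$$
whose state is position and velocity. With a positive definite cost, the sample bound reported there reaches $2.4\times10^{128}$ at $a=0$ and $T=150$, and overflows at $a=0.1$. Theorem 2 gives the following orders of growth for small fixed $\epsilon$.

| Quadratic cost penalizes | Unobservable eigenvalues | $\mathcal C(T,\epsilon)$ |
|---|---|---|
| The whole state, or positions only | none | bounded, for every $a$ |
| Velocities only | $1$ | unbounded, at most polynomial |
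| Nothing, with $a\le0$ | $1,\ 1+a$ | unbounded, at most polynomial |
| Nothing, with $a>0$ | $1,\ 1+a$ | exponential, with $h=2\log(1+a)$ |

In the last row with $a=0.1$, the rate per step is about $0.190$ for $\omega=100$ and about $0.066$ for $\omega=0.1$.

## V. Conclusion and Discussion

Instability alone does not force the sampling complexity of PI control to grow with the horizon. Under Assumptions 1 and 2, resampling obtains the benefit of an inner loop without running one. For controllable linear systems with quadratic costs and bounded penalties, only undetectable modes cause growth, and the exponential rate is $h\omega/(h+\omega)$.

This formula also addresses the effect of the temperature on the complexity, a question raised in [3]. The bound $\omega$ is proportional to $1/\lambda$, while $h$ does not depend on $\lambda$. For $h>0$, the rate therefore behaves like $\omega$ at high temperature and saturates at $h$ at low temperature.

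The results have several limits. The constant in Theorem 1 is not optimized and should not be used to choose a practical batch size. We have not verified Assumption 1 for nonholonomic models such as the car in [3]. Lemma 6 counts queries rather than arithmetic operations. Finally, all the results concern the accuracy of one control update and make no claim about the stability of the receding-horizon loop.

## Appendix

**Proof of Lemma 5.** Let $x^\top\mathbf P_tx$ be the minimum of
$$\sum_{i=t}^Tx_i^\top\mathbf Qx_i+\sum_{i=t}^{T-1}\|\delta_i\|^2$$
over deterministic inputs, starting from $x_t=x$. The matrix $\mathbf P_t$ vanishes on $\mathcal O$ and is nondecreasing in $T-t$. It is bounded by controllability, so it converges. Completing squares backwards in time gives the representation of $\mathbb G$, with
$$\mathbf D_t=(\mathbf I+\mathbf B^\top\mathbf P_{t+1}\mathbf B)^{-1/2},\qquad\mathbf K_t=-\mathbf D_t^2\mathbf B^\top\mathbf P_{t+1}\mathbf A .$$
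Since $\mathcal O$ is invariant under $\mathbf A$, the gain $\mathbf K_t$ vanishes on $\mathcal O$.

Along the noise-free closed loop, $x_t^\top\mathbf P_tx_t$ drops by $x_t^\top\mathbf Qx_t+\|\mathbf K_tx_t\|^2$ at each step. By observability of the quotient, the drop over $n$ steps is at least $c\operatorname{dist}(x_t,\mathcal O)^2$. Also, $x_t^\top\mathbf P_tx_t\le C\operatorname{dist}(x_t,\mathcal O)^2$. For $t\le T-n$, this quadratic form is therefore comparable to $\operatorname{dist}(x_t,\mathcal O)^2$, and it shrinks by a fixed factor every $n$ steps. The last $n$ steps increase the distance by at most a bounded factor. ∎

**Proof of Lemma 8.** Shift each $\xi_i$ by $vg_i$. By Kolmogorov's inequality, $\max_{t\le2L}|V_t|\le L^{2/3}$ with probability tending to one. Hence, for large $L$,
$$\mathbb E[e^{-\Omega}]\ge\tfrac12\,\mathbb E\Big[e^{-vV_{2L}-v^2\sigma_{2L}/2}\,1\{\max_t|V_t|\le L^{2/3}\}\Big]\ge e^{-2v^2L/\gamma}.$$

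Put $\eta=3v^2/(\gamma\omega)\le1$, and suppose $V_L<v\sigma_L/2$. If every time in $[L,L+\eta L]$ is penalized, then $\Omega\ge3v^2L/\gamma$. Otherwise,
$$\max_{L\le t\le L+\eta L}(V_t-V_L)\ge v\sigma_L/2-L^{2/3}\ge v\gamma L/3 .$$
The event that this maximum is at least $v\gamma L/3$ is independent of $V_L$. By the Gaussian maximal inequality, its probability is at most
$$e^{-v^2\gamma^3L/(18\eta)}=e^{-\gamma^4\omega L/54}\le e^{-3v^2L/\gamma}.$$

Thus $\mathbb E[e^{-\Omega}\mid V_L]/\mathbb E[e^{-\Omega}]\le2e^{-v^2L/\gamma}$ on $\{V_L<v\sigma_L/2\}$. It follows that, for large $L$,
$$\frac{\mathbb E[V_Le^{-\Omega}]}{\mathbb E[e^{-\Omega}]}\ge\frac{v\sigma_L}2-2e^{-v^2L/\gamma}\,\mathbb E\Big|V_L-\frac{v\sigma_L}2\Big|\ge\frac{v\sigma_L}4 .$$
Finally, given $(V_t)_{t\ge L}$ and the indicators of the events $E_t$, the conditional mean of $V_1$ is $\|g_0\|^2V_L/\sigma_L$. This proves the lemma. ∎
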